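# A Statistical Query Gap for Full Covariance Gaussian Density Estimation in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat Gaussian can do the work of many spherical ones. We ask whether an efficient density estimator can obtain all of this saving. Consider mixtures of $k$ Gaussians in a fixed dimension $d$, with polynomially bounded parameters and aspect ratio at most $\kappa$, to be estimated within Hellinger distance $\varepsilon$. Here $\kappa$ and $1/\varepsilon$ are fixed positive powers of $k$. Exhaustive search needs about $k/\varepsilon^2$ observations, and on the line so do fast algorithms. We prove that, in the statistical query model, this fails in every dimension above a large absolute constant. When $\kappa^d\le\min(k,1/\varepsilon)$, the effective sample size needed with polynomially many queries is $(k/\varepsilon^2)\,\kappa^{\Theta(d)}$. For suitable fixed $d$ and polynomially small $\varepsilon$, it exceeds $k^{1.44}/\varepsilon^2$. The lower bounds cover local estimators, which choose their queries after seeing the test point and need not integrate to 1.

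## 1 Introduction

One of the main hopes for escaping the curse of dimensionality is that data concentrate near low dimensional sets. Spherical kernels represent such data poorly. A Gaussian that is $\kappa$ times thinner in one direction than in the others covers as much space as about $\kappa^{d-1}$ spherical bumps of the same thickness. Vincent and Bengio [22] therefore proposed to fit a full covariance Gaussian to the data around each test point, following the principle of local learning [4, 14]. They proved consistency and observed a gain in log-likelihood. Behind their proposal lies a quantitative question: *can a practical estimator pay only for the number of flat pieces in a density, however flat they are?*

If computation is free, it can. Mixtures of $k$ arbitrary Gaussians can be learned in total variation from about $kd^2/\varepsilon^2$ observations [2], and a similar Hellinger bound is recalled in Section 3. On the line, nearly linear time suffices to attain the rate $k/\varepsilon^2$ up to logarithms, both in total variation [1] and, by recent work of Compton and Li [9], in Hellinger distance. When the dimension grows, there are statistical query lower bounds [10] and cryptographic ones [6]; see [8] for recent algorithms. These hard examples hide a direction in $\mathbf R^d$. For fixed $d$, all directions can be searched in polynomial time, so they leave open whether the results on the line extend to every fixed dimension.

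We show that, for Hellinger distance and statistical query algorithms, they do not. There are absolute constants $c>0$ and $d_0$ with the following property. Fix $d\ge d_0$, and let $\kappa$ and $1/\varepsilon$ be fixed positive powers of $k$. For mixtures with polynomially bounded parameters, the effective sample size $n$ needed with polynomially many queries satisfies, for large $k$,

$$\frac{k}{\varepsilon^2}\,\min(\kappa^d,\ \varepsilon^{-1},\ k)^{c}\ \le\ n\ \le\ \frac{k}{\varepsilon^2}\,\min(\kappa^{d-1},\ \varepsilon^{-4})\,(\log k)^{O(d)}. \tag{1}$$

Thus, when $\kappa^d\le\min(k,1/\varepsilon)$, each flat Gaussian costs $\kappa^{\Theta(d)}$ in the worst case. Oriented kernels can improve on isotropic neighborhoods by at most a constant factor in the exponent. To our knowledge, this is the first gap of this kind for Gaussian mixtures in fixed dimension. Our contribution is the lower bound. The upper bounds adapt classical methods.

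The proof rests on three observations. First, Hellinger distance discounts errors where the density is large, so heavy slabs can hide everything except a thin Cantor-like set. On that set, the digits of the coordinates act as about $\log k$ binary variables. Second, a stack of parallel flat Gaussians, as in [6, 10], produces a plane wave that involves all $d$ coordinates for the price of one. Third, $2^j$ plane waves can test whether $j$ digits fall into distinct blocks of a hidden partition, while the tests for two unrelated partitions have correlation close to $e^{-j}$. The gap comes from $e>2$.

The third observation is a trigonometric form of Ryser's formula for the permanent [20]. The same constant $1/e$ appears as the squared overlap of a W state with product states [23]. We also borrow from sparse regression the question of whether a small dictionary can correlate with all sparse combinations of ill-conditioned features [16]. Computational gaps in that problem are known for estimators with sparse output [25], and for designs that themselves contain a hidden structure [7, 17]. Here the output is unrestricted, the background density is known, and everything must be built from Gaussians in fixed dimension.

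## 2 Local Estimators Based on Averages

Fix $d$, $\alpha\ge0$ and $\beta>0$. Put $\kappa=k^\alpha$ and $\varepsilon=k^{-\beta}$, and let $k\to\infty$. Implied constants may depend on $d,\alpha,\beta$, except those in exponents written $O(d)$ or $\Theta(d)$, which are absolute. A quantity is *negligible* if it is smaller than every fixed power of $1/k$.

Let $\mathcal G(k,\kappa)$ be the set of mixtures of at most $k$ Gaussians on $\mathbf R^d$ in which each component has:

- a mean of norm at most $k^2$;
- a largest standard deviation in $[1/k,1]$;
- a ratio of largest to smallest standard deviation at most $\kappa$.

For nonnegative functions, let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. We have $H^2(f,g)\le\|f-g\|_1$. For densities, we also have $H^2(f,g)\le \mathrm{KL}(f\|g)$. Our lower bounds therefore apply to the loss in expected log-likelihood, the criterion of [22].

We use the statistical query model [12, 15] in its square root form [11]. A *query* is a function $\psi:\mathbf R^d\to[0,1]$. An *oracle* for $f$ with *effective sample size* $n$ assigns to each query an answer $y\ge0$ such that

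$$\Big|\sqrt y-\Big(\int\psi f\Big)^{1/2}\Big|\le n^{-1/2}. \tag{2}$$

This is the accuracy of an average of about $n$ observations. By Bernstein's inequality, $O(n\log(2Q))$ observations answer any $Q$ queries fixed in advance, with high probability.

A *local estimator with $Q$ queries* works as follows:

- It draws a random seed, shared by all test points.
- Given a test point $x$, it makes at most $Q$ queries, which may depend on $x$ and on earlier answers.
- It returns a number $\hat f(x)\ge0$.

All these maps are assumed measurable. There is no restriction on computation or on $\int\hat f$. The estimator *succeeds* if, for every $f\in\mathcal G(k,\kappa)$ and every oracle satisfying (2), $H(f,\hat f)\le\varepsilon$ with probability at least $2/3$.

Ordinary statistical query algorithms are the case where the queries ignore $x$. The procedure of [22] can also be written in this form: it finds a neighborhood radius from the masses of balls, and then computes locally weighted moments of order at most two.

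## 3 Estimators Used for Comparison

1. **Selection from a net.** The class $\mathcal G(k,\kappa)$ has Hellinger nets of any inverse polynomial radius and of size $\exp(O(k\log k))$. Selection by pairwise tests among $M$ densities has squared Hellinger risk of the order of the best approximation error plus $(\log M)/n$ [3]. Hence $O(k\log k/\varepsilon^2)$ observations suffice.

   Access through (2) is no obstacle when the number of queries is unlimited. For any two densities, some partition into two sets retains a fraction $\Omega(1/\log(4/H^2))$ of their squared Hellinger distance [19]. So with $n=\lceil k/\varepsilon^2\rceil$, any density consistent with all the answers is accurate.

2. **Local polynomials on cubes**, in the spirit of [24]. Let $\ell=\lceil\log k\rceil$ and $r_0=1/(4\ell k\kappa)$, and let $m\in[4d\ell^2,8d\ell^2]$ be a power of two. Query the indicator of each dyadic subcube $C$ of $[-2k^2,2k^2]^d$ with diameter greater than $r_0/(2m)$, obtaining $y_C$. Call such a cube *admissible* if some polynomial $P$ of degree at most $\ell$ satisfies
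$$\big(\sqrt{y_{C'}}-2n^{-1/2}\big)_+^2\le\int_{C'}P\le\big(\sqrt{y_{C'}}+2n^{-1/2}\big)^2$$
for all queried $C'\subseteq C$. This is a linear program. Return $P_+$ on each maximal admissible cube, and 0 elsewhere.

3. **A greedy full covariance mixture**, in the spirit of [18]. Let $\eta=\varepsilon^2/36$ and $\theta=\eta/k$. Take a polynomially large net of Gaussians that approximates every allowed component within $\theta\eta$ in $L^1$. Start with $g=\mathcal N(\cdot\,;0,I)$. For each $G$ in the net, query $\psi_G=\theta G/(g+\theta G)$. If some answer is at least $\theta(1+3\eta)^2$, replace $g$ by $(g+\theta G)/(1+\theta)$ and repeat. Otherwise return $g$.

## 4 Lower Bound Analysis

Fix an integer $b$ and a number $\rho$ with

$$\frac{(b!)^{1/b}}{b}<\rho<\frac12. \tag{3}$$

One choice is $b=16$, $\rho=0.45$. The left side tends to $1/e$ as $b\to\infty$. Throughout this section, $j$ is a large odd integer. It will be of order $\log k$, so any quantity $e^{-\omega(j)}$ is negligible.

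We consider partitions $V$ of $\{1,\dots,bj\}$ into $j$ blocks of size $b$. For a set $S$, let $e_V(S)$ be the number of blocks that $S$ misses.

**Lemma 1.** *There are $\delta\in(0,1)$ and $c_1>0$, depending only on $b,\rho$, such that for large $j$ some family $\mathcal V$ of at least $j^{c_1j}$ partitions satisfies*

$$\sum_{|S|=j}\delta^{\,e_V(S)+e_{V'}(S)}\le(\rho b)^j\qquad\text{for all distinct }V,V'\in\mathcal V.$$

**Proof**

Let $\eta\in(0,1/8)$ be a small constant and $r=\lceil\eta j\rceil$. Call a block of $V$ *shared* if two of its elements lie in one block of $V'$.

Draw $V'$ by placing the elements at random in $bj$ slots, grouped into blocks. Any $r$ given disjoint pairs all fall within blocks with probability at most $((b-1)/(bj-2r))^r\le j^{-r}$. So at least $r$ blocks are shared with probability at most $2^j(b^2/j)^r\le j^{-3\eta j/4}$. By a union bound, there are $\lceil j^{\eta j/3}\rceil$ partitions such that every ordered pair has fewer than $r$ shared blocks. These form $\mathcal V$.

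Fix such a pair. Regard the elements as the edges of a bipartite multigraph between the blocks of $V$ and those of $V'$. Its $j\times j$ adjacency matrix has row sums $b$, and all but at most $r$ rows have entries in $\{0,1\}$.

Brègman's theorem [5] bounds the permanent of a 0–1 matrix with positive row sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$. Write each exceptional row as a sum of at most $b$ unit vectors. By multilinearity, every square submatrix has permanent at most $b^r(b!)^{j/b}$.

Suppose $|S|=j$ and $e_V(S),e_{V'}(S)\le r$. Deleting $e_V(S)$ edges leaves at most one at each left vertex, and likewise on the right. So $S$ consists of a matching with $j-2r$ edges and $2r$ other edges. The number of such sets is at most

$$\binom j{2r}^2\binom{bj}{2r}b^r(b!)^{j/b}=e^{O(\eta\log(1/\eta))j}(b!)^{j/b}.$$

By (3), this is at most $\frac12(\rho b)^j$ if $\eta$ is small. The other sets contribute at most $2^{bj}\delta^{\eta j}$, which is at most $\frac12$ for $\delta=2^{-(b+1)/\eta}$. Since $\rho b>1$, the claim follows.

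*Q.E.D.*

We now encode the sets $S$ in the digits of a real number. Let $\varphi_s$ be the centered normal density on $\mathbf R$ with standard deviation $s$, and put $\bar\varphi=\varphi_1\mathbf 1_{[-j,j]}$. By Poisson summation, $\sum_{i\in\mathbf Z}\bar\varphi(t+i)\in[0.99,1.01]$ for all $t$ when $j$ is large.

**Lemma 2.** *There are an integer $B\ge12$ and $c_1>0$, depending only on $b,\rho$, with the following property. Put $L=B^{bj}$. For large odd $j$, there are a 1-periodic set $X\subset\mathbf R$ with at most $2^{bj}$ points per period, a number $\Lambda\ge\rho^{-j}$, and functions $(u_V)_{V\in\mathcal V}$ with $|\mathcal V|\ge j^{c_1j}$. Each $u_V$ is a product of $j$ factors $\sin(2\pi\omega t)$, whose frequencies $\omega>0$ sum to at most $L$. With*

$$I=\{t:\operatorname{dist}(t,X)\le 1/(3L)\},\qquad J=\{t:\operatorname{dist}(t,X)\le 1/L\},$$

*we have, for $V\ne V'$,*

$$\int_Iu_V^2\,\bar\varphi\ge\frac{\Lambda}{2L},\qquad\int_J|u_Vu_{V'}|\,\bar\varphi\le\frac{3\rho^j\Lambda}{L}.$$

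**Proof**

Apply Lemma 1 with some $\rho'<\rho$ that still satisfies (3). Decrease $\delta$ until $\rho'\le\rho\cos^2\delta$. Put $\Lambda=(b\cos^2\delta)^j$, so that $1\le(\rho'b)^j\le\rho^j\Lambda$. Let $B\ge4\pi b/\delta$ be a multiple of 4, and define

$$t_S=\frac14\sum_{q\in S}B^{1-q},\qquad\omega_U=\sum_{q\in U}B^{q-1},\qquad u_V(t)=\prod_{U\in V}\sin(2\pi\omega_Ut).$$

Let $X=\{t_S:|S|=j\}+\mathbf Z$. The $t_S$ are distinct modulo 1, and all points of $X$ are multiples of $B/(4L)$. So the intervals of radius $1/L$ around them are disjoint.

Suppose $|t-t_S|\le1/L$. In $B^{q-1}t_S$, the digits before the $q$-th contribute an integer. Hence $B^{q-1}t$ equals $\frac14\mathbf 1\{q\in S\}$ modulo 1, up to an error of at most $\frac1{4(B-1)}+\frac1B\le\frac2B$. It follows that $2\pi\omega_Ut$ is within $\delta$ of $\frac\pi2|S\cap U|$ modulo $2\pi$. On this interval, therefore,

$$|u_V|\le\delta^{e_V(S)},\qquad\text{and}\qquad|u_V|\ge\cos^j\delta\ \text{ if $S$ meets every block once}.$$

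There are $b^j$ sets of the latter kind, so the first integral is at least $0.99\cdot\frac2{3L}\Lambda$. By Lemma 1, the second is at most $1.01\cdot\frac2L(\rho'b)^j$.

*Q.E.D.*

Set $s=1/(jL)$ and $\Phi(x)=\prod_{l=1}^d\bar\varphi(x_l)$. Call a Gaussian a *pancake* if its mean has norm at most $j$ and its principal standard deviations are $s/\sqrt{1+s^2},1,\dots,1$. The next lemma uses moment matching, as in [13].

**Lemma 3.** *Let $v$ be a unit vector and let $w:\mathbf R\to[0,2]$ be measurable. Then $\Phi(x)\,(w*\varphi_s)(v\cdot x)$ is within $L^1$ distance $e^{-\omega(j)}$ of a nonnegative combination of at most $2j^3L$ pancakes, uniformly in $v$ and $w$.*

**Proof**

Replace $\Phi$ by $\mathcal N(\cdot\,;0,I)$ and restrict $w$ to $[-j,j]$. Both changes cost $e^{-\Omega(j^2)}$.

Cut $[-j,j]$ into $2j^2L$ intervals of length $s$. On each, Carathéodory's theorem replaces $w(z)\,dz$ by a positive measure with at most $j$ atoms and the same moments of orders $0,\dots,j-1$. Fourier inversion gives $|\varphi_1^{(j)}|\le\sqrt{j!}$. So on each interval, $z\mapsto\varphi_s(y-z)$ is within $1/(s\sqrt{j!})$ of a polynomial of degree less than $j$. The convolution thus changes uniformly by at most $8j^2L/\sqrt{j!}=e^{-\omega(j)}$.

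Finally, $\mathcal N(x;0,I)\varphi_s(v\cdot x-z)$ is a multiple of a pancake with mean $zv/(1+s^2)$.

*Q.E.D.*

**Lemma 4.** *For large odd $j$, there are a density $p$ on $[-j,j]^d$, functions $(h_V)_{V\in\mathcal V}$ with $|h_V|\le1$ and $\int h_Vp=0$, and numbers*

$$\Gamma=\Omega(L^{-2d}),\qquad\gamma=4\cdot6^d\rho^{jd}\,\Gamma\ge L^{-2d},$$

*such that, in $L^2(p)$,*

$$\|h_V\|^2\ge\Gamma,\qquad|\langle h_V,h_{V'}\rangle|\le\gamma\quad(V\ne V').$$

*Moreover, for $|a|\le\frac12$, the density $p(1+ah_V)$ is within $L^1$ distance $e^{-\omega(j)}$ of a mixture of at most $K=4\cdot2^{jd}j^3L$ pancakes.*

**Proof**

Let $F$ be the convolution of $\varphi_s$ with the indicator of $\{t:\operatorname{dist}(t,X)>2/(3L)\}$. Then $F\le2e^{-j^2/18}$ on $I$, and $F\ge\frac12$ outside $J$. Put $\lambda=L^{-d}$ and

$$M(x)=\lambda+\sum_{l=1}^dF(x_l),\qquad p=\frac{\Phi M}{Z},\qquad v_V(x)=\prod_{l=1}^du_V(x_l),\qquad h_V=\frac{\lambda v_V}{M},$$

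where $Z=\int\Phi M$. The Gaussian measure of $J$ tends to zero, so $\frac14\le Z\le d+1$. Clearly $|h_V|\le1$. Since $j$ is odd, $u_V$ is odd, and $\int h_Vp=0$.

We have

$$\langle h_V,h_{V'}\rangle=\frac\lambda Z\int\frac\lambda M\,v_Vv_{V'}\,\Phi .$$

The weight $\lambda/M$ is at most 1 everywhere, at least $\frac12$ on $I^d$, and at most $2\lambda$ outside $J^d$. Lemma 2 gives

$$\|h_V\|^2\ge\Gamma:=\frac{\lambda}{2Z}\Big(\frac\Lambda{2L}\Big)^d$$

and, since $\rho^j\Lambda\ge1$,

$$|\langle h_V,h_{V'}\rangle|\le\frac\lambda Z\Big[\Big(\frac{3\rho^j\Lambda}L\Big)^d+2L^{-d}\Big]\le\frac{2\lambda}Z\Big(\frac{3\rho^j\Lambda}L\Big)^d=\gamma .$$

These formulas also give the stated lower bounds on $\Gamma$ and $\gamma$.

For the last claim, write

$$Zp(1+ah_V)=\sum_{l=1}^d\Phi(x)F(x_l)+\lambda\Phi(x)(1+av_V(x)).$$

Lemma 3 applies to each of the first $d$ terms. The product $v_V$ of $jd$ sines is an average of $2^{jd}$ waves $\cos(\xi\cdot x+\vartheta)$, with $|\xi|\le2\pi\sqrt d\,L$. The function $y\mapsto1+a\cos(|\xi|y+\vartheta)$ equals $w*\varphi_s$ for

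$$w(z)=1+ae^{s^2|\xi|^2/2}\cos(|\xi|z+\vartheta).$$

Since $s|\xi|\le2\pi\sqrt d/j$, we have $0\le w\le2$ for large $j$. Apply Lemma 3 to all $d+2^{jd}$ terms and normalize.

*Q.E.D.*

The number of components is about $2^{jd}L$, whereas the inverse correlation $\Gamma/\gamma$ is about $\rho^{-jd}$. The factor $L$ does not depend on $d$, so the second quantity is the larger one once $d$ exceeds a constant.

The next lemma is a vector form of a standard argument [21].

**Lemma 5.** *For any $\psi_1,\dots,\psi_T\in L^2(p)$, fewer than $1/\gamma$ partitions $V\in\mathcal V$ satisfy*

$$\sum_t\langle h_V,\psi_t\rangle^2>2\gamma\sum_t\|\psi_t\|^2.$$

**Proof**

Suppose there are $N\ge1$ such partitions. The Gram matrix of their functions $h_V$ has operator norm at most $1+N\gamma$. Summing the inequality over them gives $2N\gamma<1+N\gamma$.

*Q.E.D.*

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ for which the following statements hold. In each, $c'>0$ depends on the fixed parameters, $k$ is sufficiently large, and we consider any local estimator with at most $k^{c'\log\log k}$ queries that succeeds with effective sample size $n$.*

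*(i) If $d\ge d_0$ and $\alpha,\beta>0$, then*

$$n\ge\frac k{\varepsilon^2}\min(\kappa^d,\ \varepsilon^{-1},\ k)^c.$$

*(ii) Let $\alpha>0$ and $\nu<\log_2e=1.442\ldots$ If $d$ and $\beta$ are sufficiently large constants, depending on $\alpha$ and $\nu$, then $n\ge k^\nu/\varepsilon^2$.*

**Proof**

We will choose an odd $j=\Theta(\log k)$ such that

$$K\le k,\qquad2jL\le\kappa,\qquad\Gamma\ge64\varepsilon^2. \tag{4}$$

*The densities.* Put $T=\lfloor k/K\rfloor$, $a=4\varepsilon/\sqrt\Gamma\le\frac12$ and $z_t=(3jt,0,\dots,0)$. For $V\in\mathcal V$ and $\sigma\in\{\pm1\}^T$, define

$$f_0(x)=\frac1T\sum_{t=1}^Tp(x-z_t),\qquad f_{V,\sigma}(x)=\frac1T\sum_{t=1}^Tp(x-z_t)\big(1+a\sigma_th_V(x-z_t)\big).$$

The $T$ summands have disjoint supports. By Lemma 4 and (4), there are $\tilde f_{V,\sigma}\in\mathcal G(k,\kappa)$ with $\|\tilde f_{V,\sigma}-f_{V,\sigma}\|_1\le\zeta$, where $\zeta$ is negligible. Draw $(V,\sigma)$ uniformly.

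*One query.* For a query $\psi$, let $\psi_t=\psi(\cdot+z_t)$. Then

$$\int\psi(f_{V,\sigma}-f_0)=\frac aT\sum_t\sigma_t\langle h_V,\psi_t\rangle,\qquad\sum_t\|\psi_t\|^2\le T\int\psi f_0 .$$

Put $\tau=aj\sqrt{2\gamma/T}$. Say that $\psi$ *detects* $(V,\sigma)$ if

$$\Big|\int\psi(f_{V,\sigma}-f_0)\Big|>\tau\Big(\int\psi f_0\Big)^{1/2}.$$

This property is unchanged when $\sigma$ is replaced by $-\sigma$. By Lemma 5 and Hoeffding's inequality, a fixed query detects with probability at most

$$\frac1{\gamma|\mathcal V|}+2e^{-j^2/2}\le j^{-c_1j/2}. \tag{5}$$

Suppose $n\le1/(4\tau^2)$. If $\psi$ does not detect $(V,\sigma)$, the square roots of $\int\psi f_0$ and $\int\psi\tilde f_{V,\sigma}$ differ by at most $\tau+\sqrt\zeta\le2\tau\le n^{-1/2}$. Here we used $\tau\ge k^{-O(1)}$. So a valid oracle for $\tilde f_{V,\sigma}$ answers $\int\psi f_0$ to every query that does not detect, and answers the other queries exactly.

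*All test points.* Given the seed, let the *reference run* at $x$ be the run in which every query $\psi$ receives the answer $\int\psi f_0$. It does not depend on $(V,\sigma)$. Let $D$ be the set of points $x$ whose reference run contains a query that detects $(V,\sigma)$.

Choose $c'$ so that $Q\le j^{c_1j/4}$. By (5) and Fubini's theorem, $E\int_Df_0\le j^{-c_1j/4}$, which is negligible. Hence $\int_Df_0\le\varepsilon^2$ with probability $1-o(1)$.

Outside $D$, the estimator returns the same function for $(V,\sigma)$ and for $(V,-\sigma)$. Write $f_{V,\pm\sigma}=f_0(1\pm w)$, where $|w|\le\frac12$ and $\int w^2f_0\ge a^2\Gamma=16\varepsilon^2$. Since $(\sqrt{1+w}-\sqrt{1-w})^2\ge w^2$, on the above event

$$\int_{D^c}\big(\sqrt{f_{V,\sigma}}-\sqrt{f_{V,-\sigma}}\big)^2\ge16\varepsilon^2-\tfrac14\varepsilon^2>9\varepsilon^2 .$$

By the triangle inequality in $L^2(D^c)$, the Hellinger errors for $\tilde f_{V,\sigma}$ and $\tilde f_{V,-\sigma}$ sum to more than $3\varepsilon-2\sqrt\zeta>2\varepsilon$. The average probability of success is therefore at most $\frac12+o(1)$. It follows that a successful estimator must have

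$$n>\frac1{4\tau^2}=\frac{T\rho^{-jd}}{512\cdot6^dj^2\varepsilon^2}=\Omega\Big(\frac k{\varepsilon^2}\cdot\frac{(2\rho)^{-jd}}{j^5L}\Big). \tag{6}$$

*Parameters for (i).* Write $L=e^{Aj}$, where $A=b\log B$. Take $b=16$ and $\rho=0.45$, so that $A$ is absolute, and put $d_0=\lceil20A\rceil$. Let $R=\min(\kappa^d,\varepsilon^{-1},k)$, and let $j$ be the largest odd integer not exceeding $(\log R)/(2Ad)$.

Then $L^{2d}\le R$. This gives $2^{jd}L\le L^d\le\sqrt k$, $L\le\sqrt\kappa$ and $\Gamma=\Omega(\varepsilon)$, so (4) holds for large $k$. Since $\log(1/(2\rho))>0.1$,

$$(2\rho)^{-jd}/L\ge e^{jd/20}=\Omega\big(R^{1/(40A)}\big).$$

Thus (6) proves (i) with $c=1/(50A)$.

*Parameters for (ii).* Choose $b,\rho$ satisfying (3) and $\rho<2^{-\nu}$, and again let $A=b\log B$. Let $j$ be the largest odd integer not exceeding $(\log k)/(d\log2+2A)$. Then $2^{jd}L^2\le k$ and $L\le k^{A/(d\log2)}$. So (4) holds for large $k$, provided $\alpha d$ and $\beta$ exceed $A/\log2$. Moreover,

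$$\rho^{-jd}=\Omega\Big(k^{\,d\log(1/\rho)/(d\log2+2A)}\Big),$$

and this exponent exceeds $\nu$ for large $d$. Use $T\ge1$ in (6).

*Q.E.D.*

The same construction gives a statement about actual observations. Take the parameters of (ii), and draw $n\le k^\nu/\varepsilon^2$ observations from $p(1+ah_V)$, with $V$ uniform. Project their likelihood ratio against $p^{\otimes n}$ onto sums of functions of at most $r$ observations each. The squared norm of the projection is

$$1+\sum_{i=1}^r\binom ni\,E\big(a^2\langle h_V,h_{V'}\rangle\big)^i\le1+\sum_{i=1}^r\Big[(na^2\gamma)^i+\frac{n^i}{|\mathcal V|}\Big],$$

where $V'$ is an independent copy of $V$. This is $1+o(1)$ when $r$ is at most a small multiple of $\log\log k$. So no statistic of that order has its mean shifted by a constant fraction of its standard deviation under $p$.

## 5 Upper Bound Analysis

**Lemma 6.** *For every fixed $d$, $\alpha\ge0$ and $\beta>0$, the local polynomial estimator succeeds with $n=O(k\kappa^{d-1}\ell^{6d+1}/\varepsilon^2)$.*

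**Proof**

Let $s_i\ge1/(k\kappa)$ be the smallest standard deviation of component $i$, and let $E_i$ be its Mahalanobis ball of radius $\ell$. Outside $E_i$, the component has negligible density and mass. Call a dyadic cube *fine* if its diameter is at most $s_i/(4\ell)$ for every $E_i$ that it meets.

Cubes of diameter at most $r_0$ are fine. So the maximal fine cubes partition $[-2k^2,2k^2]^d$ and have diameter greater than $r_0/2$. The parent of each meets some $E_i$ and has diameter greater than $s_i/(4\ell)$. The set $E_i$ is covered by $O(\ell^{2d}\kappa^{d-1})$ balls of radius $s_i/\ell$. Each ball meets $O(1)$ such parents in each of $O(\ell)$ generations. There are therefore $O(k\kappa^{d-1}\ell^{2d+1})$ maximal fine cubes.

Let $C$ be one of them. Each component whose $E_i$ meets $C$ varies on $C$ by a factor of at most $e^{1/2}<2$. By the derivative bound used in Lemma 3, it is within $(k\kappa)^d(4\ell)^{-\ell}$ of its Taylor polynomial of degree $\ell$. Sum these polynomials with the mixture weights and add a negligible constant. We obtain a polynomial $P_0>0$ such that $\max_CP_0\le3\min_CP_0$ and $\sup_C|P_0-f|$ is negligible. In particular, $C$ is admissible.

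Let $P$ be the polynomial chosen on the maximal admissible cube containing $C$, and put $\mu=\int_CP_0$. Split $C$ into $m^d$ equal subcubes $C'$, all of which are queried. The square roots of $\int_{C'}P$ and $\int_{C'}P_0$ differ by at most $4/\sqrt n$, so

$$\Big|\int_{C'}(P-P_0)\Big|\le8\sqrt{\mu/n}+16/n .$$

Markov's inequality bounds the derivative of a polynomial of degree $\ell$ on a unit interval by $2\ell^2$ times its supremum norm. Hence $P-P_0$ oscillates by at most $\frac12\sup_C|P-P_0|$ on each $C'$, and

$$\sup_C|P-P_0|\le\frac{2m^d}{\operatorname{vol}C}\big(8\sqrt{\mu/n}+16/n\big).$$

Bound $(\sqrt{P_+}-\sqrt{P_0})^2$ by $(P-P_0)^2/P_0$ if $\mu\ge1/n$, and by $|P-P_0|$ otherwise. In both cases its integral over $C$ is $O(m^{2d}/n)$. Summing over $C$ gives $H^2(f,\hat f)=O(k\kappa^{d-1}\ell^{6d+1}/n)$, up to a negligible term.

*Q.E.D.*

**Lemma 7.** *For every fixed $d$, $\alpha\ge0$ and $\beta>0$, the greedy estimator stops after polynomially many steps and succeeds with $n=k/\eta^3=O(k/\varepsilon^6)$.*

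**Proof**

Here $n^{-1/2}=\eta\sqrt\theta$. At an update, $\int\psi_Gf\ge\theta(1+2\eta)^2$. Since $\log(1+u)\ge u/(1+u)$, the divergence $\mathrm{KL}(f\|g)$ decreases by

$$\int f\log\Big(1+\frac{\theta G}g\Big)-\log(1+\theta)\ge\int\psi_Gf-\theta\ge4\theta\eta .$$

Its initial value is $O(k^4)$, which bounds the number of steps.

At termination, $\int\psi_Gf\le\theta(1+4\eta)^2\le\theta(1+9\eta)$ for all $G$ in the net. Round the components of $f$ to the net, obtaining $f'=\sum_iw_iG_i$ with $\|f-f'\|_1\le\theta\eta$. Let $g'=g+\theta\sum_iG_i$, so that $\|g'-g\|_1\le\eta$. Then

$$\int\frac{f'^2}{g'}\le\sum_iw_i\int\frac{f'G_i}{g+\theta G_i}\le1+10\eta .$$

Therefore $H^2(f',g')\le\int(f'-g')^2/g'\le11\eta$, and $H(f,g)\le(2+\sqrt{11})\sqrt\eta\le\varepsilon$.

*Q.E.D.*

**Theorem 2.** *Fix $d\ge d_0$ and $\alpha,\beta>0$. For large $k$, every successful local estimator with polynomially many queries satisfies the lower bound in (1), and a polynomial time statistical query estimator attains the upper bound. In particular, if $\kappa^d\le\min(k,1/\varepsilon)$, effective sample size $k\kappa^{cd}/\varepsilon^2$ is necessary and $k\kappa^d/\varepsilon^2$ is sufficient.*

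**Proof**

Combine Theorem 1(i) with Lemmas 6 and 7. For the last claim, the logarithmic factors are eventually smaller than $\kappa$.

*Q.E.D.*

## 6 Conclusions

Lemma 6 with $\kappa=1$ shows that spherical components, even of very different sizes, can be learned efficiently at the rate $k/\varepsilon^2$, up to logarithms, in every fixed dimension. Full covariances leave this rate unchanged for exhaustive search. For efficient statistical query estimators, local or global, they add a factor $\kappa^{\Theta(d)}$ in the range of Theorem 2.

The lower bound has definite limits. It concerns statistical queries, and is not a theorem about all polynomial time algorithms that read the raw observations. The number of queries it excludes is only slightly superpolynomial. The dimension $d_0$ is very large, and we have not tried to reduce it. The construction also relies on the sensitivity of Hellinger distance and log-likelihood to regions of low density. We do not know whether a gap exists in the plane, or in total variation.
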